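# Optimal Network-Independent Factorization of Binary NIN-AND Tree Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiplicative factorization prepares a non-impeding noisy-AND (NIN-AND) tree model for inference without looking at the Bayesian network around it. We determine what this must cost, for binary models with at most $n$ causes and single-causal probabilities strictly between 0 and 1. The measure is junction tree width, the logarithm of the largest cluster state space under optimal triangulation. The benchmark is the best exact family-by-family factorization chosen with knowledge of the network. In the worst case, the gate-by-gate factorization exceeds the benchmark by a factor $\Theta(n/\log n)$. We propose a factorization along paths that reduces the factor to $O(\log^2 n/\log\log n)$, and prove that no deterministic, exact, network-independent factorization achieves a smaller order.

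## 1 Introduction

NIN-AND tree (NAT) models specify a conditional probability table (CPT) through nested reinforcing and undermining interactions among causes (Xiang and Jia, 2007). Xiang (2012) made them usable for inference in Bayesian networks (BNs) by a multiplicative factorization (MF) with one three-state auxiliary variable per gate. We call it the *gate MF*. Each model is factorized by itself, and the pieces are joined and compiled into a junction tree (JT).

Later methods include MFs of multi-valued NAT models (Xiang and Jin, 2017) and de-causalization (Xiang and Loker, 2018). Other local models have been treated by parent divorcing (Olesen et al., 1989), hyperrectangle bases (Vomlel, 2002), and rank-one decomposition (Savicky and Vomlel, 2007). Closest to our question, Savicky and Vomlel (2009) compare the JTs that two such methods produce for noisy-OR networks.

This work compares a method against all exact factorizations of the individual families, including those designed for the network at hand. We call a network-independent method a *scheme*, and its worst ratio of JT widths its *loss*. Width is the logarithm of a table size, so the loss is an exponent. For binary NAT models with at most $n$ causes and single-causal probabilities in $(0,1)$, we prove the following.

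(a) The gate MF has loss $\Theta(n/\log n)$. On some BNs of $n+1$ variables it needs JTs of size $2^{\Omega(n)}$, where another MF needs $O(n^2)$. The lower bound holds for every scheme whose factorized models, taken alone, have JTs with bounded cluster state spaces.

(b) A new scheme, the *path MF*, has loss $O(\log^2 n/\log\log n)$. It is tree-structured, and its potentials are pairwise, nonnegative, and of total size $O(n^2)$.

(c) Every deterministic scheme has loss $\Omega(\log^2 n/\log\log n)$, whatever graphs, auxiliary domains and real potentials it uses. This is the main result. In particular, every scheme needs JTs of size $N^{\Omega(\log^2N/\log\log N)}$ on some $N$-variable BNs for which polynomial size is attainable.

Secs. 2 and 3 define the models and the loss. Sec. 4 presents the path MF and its soundness. Sec. 5 derives rank bounds that constrain all factorizations. The upper bounds are proven in Sec. 6, and the lower bounds in Secs. 7 and 8. Logarithms are to base 2.

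## 2 Binary NIN-AND Tree Models

A NAT model has a binary effect $e$, binary causes $C=\{c_1,\dots,c_n\}$ with $n\ge2$, and a tree $T$. A cause is *active* if it equals 1. Each cause is an input of exactly one gate, and so is each gate except the *final gate* $o$. Every gate has at least two inputs and is *direct* or *dual*. As in (Xiang, 2012), the two types alternate along $T$. The direction toward $o$ is *downstream*. Each $c_i$ has a single-causal probability $p_i$, and we assume $0<p_i<1$ throughout.

The CPT can be described by random *outcomes*. An inactive cause has outcome $\bot$. An active cause $c_i$ has outcome 1 with probability $p_i$ and 0 otherwise, independently of the other causes. A gate has outcome $\bot$ if all its inputs do. Otherwise it takes the AND (direct) or the OR (dual) of those input outcomes that differ from $\bot$. Finally, $e=1$ iff $o$ has outcome 1. This restates the usual rules that direct gates multiply success probabilities and dual gates multiply failure probabilities.

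For a node $v$ of $T$, let $C_v$ be the set of causes at or upstream of $v$, and put $z_v=\prod_{c\in C_v}(1-c)$. We define a function $q_v$ of $C_v$. For an inactive cause, $q_{c_i}=1$. For an active cause, $q_{c_i}$ is $p_i$ if $c_i$ feeds a direct gate and $1-p_i$ if it feeds a dual gate. For a gate $v$,

$$\pi_v=\prod_{u\text{ input of }v}q_u,\qquad q_v=1+z_v-\pi_v. \tag{1}$$

By induction, $q_v=1$ when $z_v=1$. Otherwise $0<q_v<1$, and $q_v$ is the probability that gate $v$ has outcome 0 (if direct) or 1 (if dual). Hence

$$P(e=1\mid C)=\begin{cases}1-q_o&\text{if $o$ is direct,}\\ q_o-z_o&\text{if $o$ is dual.}\end{cases} \tag{2}$$

A *route* is a sequence of gates $g_1,\dots,g_\ell$ in which $g_{i+1}$ is an input of $g_i$. Its *entries* are the inputs of its gates other than $g_2,\dots,g_\ell$. They are listed with those of $g_1$ first, then those of $g_2$, and so on. An *antichain* is a set of gates none of which is upstream of another.

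## 3 Factorization Schemes and Their Loss

Def. 1 fixes the class of factorizations being compared.

**Definition 1** *A **factorization** of a NAT model consists of a finite undirected graph on $\{e\}\cup C\cup H$, called its **segment**, and real potentials on cliques of the segment. The members of $H$ are auxiliary variables, each with a finite domain of at least two states. The product of the potentials, summed over $H$, must equal $P(e\mid C)$.*

The segment of the gate MF is $T$ itself, with every gate turned into a three-state variable and $e$ linked to $o$ (Xiang, 2012).

A *NAT modeled BN* (NATBN) $\Gamma$ has a set $V$ of binary variables, and a NAT model for every variable with two or more parents. Choose a factorization of each model, with disjoint sets of auxiliary variables. The union of the segments and the single-parent links is a Markov network (MN).

A JT of the MN is a tree of clusters such that every node and link lies in a cluster, and the clusters containing any one variable form a subtree. For a set $X$ of variables with domains $D_x$, put

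$$w(X)=\sum_{x\in X}\log|D_x|\ \ge\ |X|.$$

The *width* of a JT is the largest $w(X)$ over its clusters $X$, and its *size* is $\sum_X2^{w(X)}$. The width of an MN is the least width of its JTs. An MN with $M$ variables and width $W$ has a JT of size at most $M2^W$, and none of size below $2^W$.

**Definition 2** *A **scheme** $\Phi$ assigns to every NAT model a factorization that depends only on that model. Let $W_\Phi(\Gamma)$ be the width of the resulting MN. Let $W^*(\Gamma)$ be the least width over all choices of factorizations for the models of $\Gamma$. The **loss** of $\Phi$ is the supremum of $W_\Phi(\Gamma)/W^*(\Gamma)$ over NATBNs with at most $n$ causes per family.*

We use the following standard properties of JTs. The separator $S$ of a JT edge splits the variables outside $S$ into two *sides* with no link between them. The clusters that meet a connected set form a subtree. Pairwise intersecting subtrees have a common cluster. We also use three published results.

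- **(G)** (Gallai, 1961.) For a node set $U$, a *$U$-path* is a path joining two distinct nodes of $U$. If the maximum number of node-disjoint $U$-paths is $m$, then some set of at most $2m$ nodes meets all $U$-paths.
- **(B)** (Seymour and Thomas, 1993.) A *bramble* is a family of connected node sets, any two of which intersect or are joined by a link. A graph has a JT with at most $b$ variables per cluster iff, for every bramble, some set of at most $b$ nodes meets all its members.
- **(E)** Bounded-degree expanders have linear treewidth (see Grohe and Marx, 2009). Thus there is a constant $\beta>0$ such that, for every $m\ge1$, some graph with at most $m$ links has treewidth at least $\beta m$.

## 4 MF Along Paths and Its Soundness

A route behaves like a decision list, so one auxiliary variable can record which entry decides its outcome. We encode this by partitioning the input space into boxes, following Vomlel (2002).

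Let $\Sigma=\{\bot,0,1,\hat0,\hat1\}$. Call $\hat0,\hat1$ *strong* and $0,1$ *weak*. For a sequence over $\Sigma$, let $\mathrm{sel}$ return its first strong element if there is one, otherwise its last weak element if there is one, and otherwise $\bot$. Replacing a block of consecutive elements by its own $\mathrm{sel}$ does not change the result.

The *signal* of an entry of a route is its outcome, made strong if it is a 0 entering a direct gate or a 1 entering a dual gate.

**Lemma 1** *The outcome of the first gate of a route is $\mathrm{sel}$ of the signals of its entries, with the hat erased.*

Proof: Suppose a gate receives 0 or 1 along the route and its own entries are weak or $\bot$. Then it passes that value on.

If the first strong signal enters $g_i$, it determines the outcome of $g_i$, and $g_{i-1},\dots,g_1$ pass it on. Suppose no signal is strong and the last weak one enters $g_i$. Then $g_{i+1}$, if present, has outcome $\bot$. So $g_i$ takes the weak value, which is again passed on. If all signals are $\bot$, so is the outcome. $\square$

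A *selector tree* is an ordered rooted tree whose leaves are the causes. The value of a leaf is its outcome. An internal node whose children have values $x_1,\dots,x_m$ has value $\mathrm{sel}(\tau_1(x_1),\dots,\tau_m(x_m))$, where the maps $\tau_j:\Sigma\to\Sigma$ are fixed for that node. The tree *computes* a NAT model if its root value, with the hat erased, is always the outcome of $o$.

Turn each internal node with $m$ children into an auxiliary variable $a$ with $4m+1$ states. Each state has a value $\mathrm{val}(a)$ and a box $Q_1(a)\times\dots\times Q_m(a)\subseteq\Sigma^m$, as follows.

1. One state has value $\bot$. Its box contains only $(\bot,\dots,\bot)$.
2. For each $j$ and strong $\sigma$, a state has value $\sigma$. Its box requires element $j$ to be $\sigma$ and no earlier element to be strong.
3. For each $j$ and weak $\sigma$, a state has value $\sigma$. Its box requires element $j$ to be $\sigma$, no earlier element to be strong, and all later elements to be $\bot$.

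The boxes partition $\Sigma^m$, and on each of them $\mathrm{sel}$ equals the value of the state. Link $e$ to the root and assign potentials by Table 1, where brackets denote indicators.

Table 1: Link potentials of a selector tree

| Link | Potential |
|---|---|
| $a$ and its $j$th child, an auxiliary variable $a'$ | $[\tau_j(\mathrm{val}(a'))\in Q_j(a)]$ |
| $a$ and its $j$th child, a cause $c$ | probability, given $c$, that $\tau_j(\text{outcome of }c)\in Q_j(a)$ |
| the root $a$ and $e$ | $[\,e=1\Leftrightarrow \mathrm{val}(a)\in\{1,\hat1\}\,]$ |

Prop. 1 establishes soundness.

**Proposition 1** *If a selector tree computes a NAT model, Table 1 defines a factorization of that model.*

Proof: Fix the outcomes of the causes, and replace each probability in Table 1 by the indicator of its event. Working from the leaves to the root, exactly one assignment to the auxiliary variables satisfies all box conditions, and it gives each node its correct value. The marginalized product is therefore the indicator that $e$ has the value determined by the outcomes. Now average over the outcomes. They are independent and each occurs in one factor, so averaging restores Table 1 and yields $P(e\mid C)$. $\square$

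The **path MF** uses the heavy paths of Sleator and Tarjan (1983). At each gate, select an input $u$ with the largest $|C_u|$. The selected links between gates partition the gates into *heavy routes*. Use one selector per heavy route, with a child for each entry. By Lemma 1, this selector tree computes the model. Its segment is that of the gate MF with every heavy route contracted.

For example, let $c_1,c_3$ feed a direct gate, which together with $c_2$ feeds a dual gate, and let $(p_1,p_2,p_3)=(0.85,0.8,0.7)$. There is one route, with entries $c_2,c_1,c_3$. When all causes are active, two states contribute to $e=1$, giving $0.8+0.2\cdot0.85\cdot0.7=0.919$. This agrees with the value in (Xiang, 2012).

**Proposition 2** *In the path MF, every variable has at most $4n+1$ states, and the potentials have $O(n^2)$ values in total. The path from any gate to $o$ meets at most $\log n$ heavy routes.*

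Proof: The entries of a route have disjoint cause sets, so there are at most $n$ of them. All routes together have at most $2n$ entries. Thus the domain sizes are at most $4n+1$ and sum to $O(n)$, which bounds the potentials. Every gate has at least two upstream causes, and this number at least doubles whenever a downstream path changes routes. $\square$

Selector trees can also be tailored to a network. A *tied network* consists of $k$ NAT models on disjoint variables, together with single-parent links between their causes. These links are called *ties*. They form a directed forest and have arbitrary CPTs. A cause is *tied* if it is an end of a tie.

**Lemma 2** *Suppose that in each model of a tied network $\Gamma$ at most $t$ causes are tied, and they are all entries of one route starting at $o$. Then*

$$W^*(\Gamma)\le k\log(8t+5)+7,$$

*and this bound is achieved with $O(|V|)$ auxiliary variables.*

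Proof: In each model, split the entries of the route into at most $2t+1$ consecutive blocks, so that each tied cause is a block by itself. Use a root selector with one child per block. It has at most $8t+5$ states. Compute the longer blocks, and the gates off the route, by selectors with two children, which have 9 states each.

Once the $k$ roots are deleted, tied causes are adjacent only to each other. What remains is a forest, of width at most $2\log9<7$. Add the roots to all clusters of its JT. $\square$

## 5 Ranks of Tree Local Models

Bounding separators by matrix rank or communication complexity is an established technique; see (Austrin et al., 2019; Mengel and Wallon, 2019). Here we need rank bounds that hold for every NAT model and every split of its causes.

Fix disjoint sets $A,B\subseteq C$. Let $f$ be a function of $C_v$, and let $r$ be an assignment to $C_v\setminus(A\cup B)$. Then $f$ defines a matrix $M_r(f)$, with rows indexed by assignments to $A\cap C_v$ and columns by assignments to $B\cap C_v$. Let $N_v$ be the space spanned by the all-ones column and the indicator of the all-inactive row. Define

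- $\rho(f)$ as the maximum over $r$ of the rank of $M_r(f)$;
- $\bar\rho(f)$ as the maximum over $r$ of the dimension of its column space modulo $N_v$.

Write $\rho(v)=\rho(q_v)$ and $\bar\rho(v)=\bar\rho(q_v)$. We have $\rho-2\le\bar\rho\le\rho$. Also $\rho(v)\ge1$, since $q_v>0$. The columns of the functions $1$ and $z_v$ lie in $N_v$. Hence Eqns. (1) and (2) give

$$\bar\rho(v)=\bar\rho(\pi_v),\qquad \bar\rho(o)\le\rho\big(P(e=1\mid C)\big). \tag{3}$$

Lemma 3 relates these ranks to arbitrary factorizations.

**Lemma 3** *Let $S$ be a set of nodes in the segment $G$ of any factorization.*

1. *If $A\cup B=C\setminus S$ and no component of $G-S$ meets both $A$ and $B$, then $\bar\rho(o)\le2^{w(S\cap H)}$.*
2. *If two variables of $\{e\}\cup C$ lie in different components of $G-S$, then $S\cap H\neq\emptyset$.*

Proof: The variables outside $S$ of any one potential lie in a single component of $G-S$. Fix $e=1$ and the values of $C\cap S$. For each assignment to $S\cap H$, the sum over the other auxiliary variables is a function of $A$ times a function of $B$. The matrix of $P(e=1\mid C)$ is thus a sum of $2^{w(S\cap H)}$ matrices of rank at most one. Eqn. (3) gives part 1.

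For part 2, suppose $S\cap H=\emptyset$. By the same argument, fixing all other family variables leaves a $2\times2$ matrix of rank at most one. Make all other causes inactive. For two causes $c_i,c_j$ with $e=1$, and for the pair $e,c_i$, the respective matrices are

$$\begin{pmatrix}0&p_j\\p_i&*\end{pmatrix},\qquad\begin{pmatrix}1&1-p_i\\0&p_i\end{pmatrix}.$$

Both are nonsingular, a contradiction. $\square$

Lemma 4 shows that ranks from disjoint subtrees multiply.

**Lemma 4** *For a gate $v$ with inputs $u_1,\dots,u_m$ in any order,*

$$\bar\rho(v)\ge\bar\rho(u_1)\prod_{j\ge2}\rho(u_j), \tag{4}$$

$$\bar\rho(v)\ge\prod_j\rho(u_j)-2. \tag{5}$$

*For a nonempty antichain $I$, we have $\bar\rho(o)\ge\prod_{u\in I}\bar\rho(u)$.*

Proof: The matrix of $\pi_v$ is the Kronecker product of the matrices of the $q_{u_j}$. Their assignments $r$ can be chosen independently. Together with Eqn. (3), this gives Eqn. (5).

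Next, apply the quotient map by $N_{u_1}$ to the first tensor factor and the identity to the others. This map annihilates both generators of $N_v$. For a suitable $r$, it sends the column space of $\pi_v$ onto a space whose dimension is the right side of Eqn. (4). So Eqn. (4) holds.

The last claim follows by induction downstream from $I$. In Eqn. (4), take as $u_1$ an input at or downstream of a member of $I$, and use $\rho\ge\max(1,\bar\rho)$ for the other inputs. $\square$

A gate $v$ is *mixed* if $C_v$ meets both $A$ and $B$.

**Lemma 5** *If $I$ is an antichain of at least two mixed gates, then $\bar\rho(o)\ge2^{|I|/2}$.*

Proof: We first show that $\rho(v)\ge2$ for every mixed $v$. Take $a\in A$ and $b\in B$ in $C_v$, and let $g$ be the gate where their downstream paths meet. Make the other causes of $C_g$ inactive, and those of $C_v\setminus C_g$ active. As a matrix in $a$ and $b$,

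$$q_g=\begin{pmatrix}1&1-\alpha'\\1-\alpha&1-\alpha\alpha'\end{pmatrix}\quad\text{for some }0<\alpha,\alpha'<1.$$

One column is strictly decreasing and the other is strictly increasing. Each later gate on the way to $v$ applies a map $x\mapsto1-\eta x$ with constant $\eta>0$. So the two columns of $q_v$ are also ordered oppositely. Being positive, they are not proportional.

Let $\mu(v)$ count the members of $I$ at or upstream of $v$. We prove by induction that $\mu(v)\ge2$ implies $\bar\rho(v)\ge2^{\mu(v)/2}$. Such a $v$ is not in $I$, so $\mu(v)$ is the sum of $\mu(u)$ over its inputs $u$. Each input satisfies $\rho(u)\ge2^{\mu(u)/2}$. This holds by positivity when $\mu(u)=0$, by the first paragraph when $\mu(u)=1$, and by induction otherwise.

If some input has $\mu(u)\ge2$, take it as $u_1$ in Eqn. (4). Otherwise at least $\mu(v)$ inputs are mixed, and Eqn. (5) gives $\bar\rho(v)\ge2^{\mu(v)}-2\ge2^{\mu(v)/2}$. $\square$

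Lemma 6 treats alternation along one route. A cause *joins* a route at the first gate of the route on its downstream path.

**Lemma 6** *Let $g_1,\dots,g_\ell$ be a route, and let the cause $c^*$ be an input of $g_\ell$. Suppose causes $x_1,\dots,x_m$, other than $c^*$, join at gates with indices $i_1<\dots<i_m$ and lie alternately in $A$ and $B$. Then $\bar\rho(g_1)\ge(m-3)/2$.*

Proof: At each gate of the route, choose a joining cause other than $c^*$, choosing $x_j$ at $g_{i_j}$. Leave $x_1,\dots,x_m$ free. Make $c^*$ and the other chosen causes active, and all remaining causes inactive. Then $z_{g_i}=0$ for all $i$.

Let $\eta_i$ be the product of $q_u$ over the entries $u$ of $g_i$. Then $y_j=\eta_{i_j}$ is a nonconstant function of $x_j$, and every other $\eta_i$ is a constant in $(0,1)$. By Eqn. (1),

$$q_{g_1}=\sum_{i=0}^{\ell}(-1)^i\eta_1\cdots\eta_i=\sum_{j=0}^m\theta_j\,y_1\cdots y_j.$$

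Here $\theta_j$ collects the terms with $i_j\le i<i_{j+1}$, where $i_0=0$ and $i_{m+1}=\ell+1$. It is a nonempty alternating sum of terms of strictly decreasing magnitude, so $\theta_j\ne0$.

On each of the two sides, the products of subsets of the $y_j$ form a basis for the functions of the free causes. In these bases, suitably ordered and up to transposition, the matrix has $\theta_j$ at position $(\lceil j/2\rceil,\lfloor j/2\rfloor)$ and zeros elsewhere. It contains a triangular submatrix with diagonal $\theta_0,\theta_2,\dots$. Hence $\rho(g_1)\ge\lfloor m/2\rfloor+1\ge(m+1)/2$, and the claim follows from $\bar\rho\ge\rho-2$. $\square$

## 6 Efficiency of the Path MF

Lemma 7 shows that a split of low rank can be cut within a few heavy routes.

**Lemma 7** *Consider a model with at most $n$ causes, where $n\ge4$. Suppose $\bar\rho(o)\le2^\lambda$ with $\lambda\ge1$. Then some set of $O(\lambda n/\log n)$ gates meets all paths of $T$ between $A$ and $B$, and lies within $O(\lambda\log n/\log\log n)$ heavy routes.*

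Proof: Process the gates from upstream to downstream. A gate *sees* an upstream cause if no marked gate lies strictly between them. Mark the gate if it sees a cause in $A$ and a cause in $B$. Every path between $A$ and $B$ then contains a marked gate, since its most downstream gate is marked if no other gate on it is.

The *height* of a marked gate $g$ is the largest number of marked gates on a path from an upstream cause to $g$, counting $g$. The marked gates of height $h$ form an antichain of mixed gates. We claim that their number $m_h$ satisfies

$$m_h\le8\lambda/\log(2h). \tag{6}$$

Lemma 5 gives $m_h\le2\lambda$, which proves this for $h<8$.

Let $g$ have height $h\ge8$. Take a path from a cause $c^*$ to $g$, with marked gates $f_1,\dots,f_h=g$ in downstream order. Its gates form a route. For $j\ge2$, a cause seen by $f_j$ differs from $c^*$ and joins this route strictly downstream of $f_{j-1}$ and no later than $f_j$. Choose such causes alternately from $A$ and $B$. Lemma 6 gives $\bar\rho(g)\ge(h-4)/2\ge h/4$. By Lemma 4, $(h/4)^{m_h}\le2^\lambda$. Since $\log(h/4)\ge\frac14\log(2h)$, Eqn. (6) follows.

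Summing Eqn. (6) over $h\le n$ bounds the number of marked gates by $O(\lambda n/\log n)$.

To count routes, put $h=\lceil\sqrt{\log n}\,\rceil$. At most $8\lambda h$ marked gates have height below $h$. Every other marked gate lies on the path to $o$ from a marked gate of height exactly $h$. By Prop. 2, these paths meet at most $m_h\log n$ heavy routes. The total is

$$8\lambda h+\frac{8\lambda\log n}{\log(2h)}=O\!\left(\frac{\lambda\log n}{\log\log n}\right).\qquad\square$$

Theorem 1 extends this from one split to a whole network.

**Theorem 1** *The path MF has loss $O(\log^2n/\log\log n)$. The gate MF has loss $O(n/\log n)$.*

Proof: Fix $\Gamma$, and take factorizations and a JT $J$ of width $W^*=W^*(\Gamma)$. By duplicating clusters, assume $J$ has maximum degree at most three. Let $\Delta$ be the MN produced by the scheme in question. Let $\kappa\ge1$ be a sufficiently large constant multiple of $\log n/\log\log n$ for the path MF, or of $n/\log n$ for the gate MF.

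Consider an edge $\varepsilon$ of $J$ with separator $S$. It splits $V\setminus S$ into sides $V_1$ and $V_2$. We build a node set $S_\varepsilon$ of $\Delta$, starting from $S\cap V$.

Take each NAT family that has variables on both sides. Let $\lambda=w(S\cap H)$, where $H$ belongs to the optimal factorization of this family. Put $A=C\cap V_1$ and $B=C\cap V_2$. By Lemma 3, $\lambda\ge1$ and $\bar\rho(o)\le2^\lambda$. Add to $S_\varepsilon$ the variables of $\Delta$ that represent $o$ and the gates of Lemma 7. There are at most $\kappa\lambda$ of them. As different families have disjoint sets $H$,

$$|S_\varepsilon|\le\kappa\,w(S)\le\kappa W^*.$$

The set $S_\varepsilon$ separates $V_1$ from $V_2$ in $\Delta$. Indeed, a shortest path between them in $\Delta-S_\varepsilon$ has no interior node in $V$. It is therefore a single-parent link or a path within one segment. The first case is excluded because that link is also covered by $J$. The second is excluded by construction.

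Now take any bramble of $\Delta$. Its members that avoid $V$ form a bramble of the forest $\Delta-V$, so two nodes meet them all. Let $\mathcal B$ consist of the other members. We show that at most $4\kappa W^*$ nodes meet all of $\mathcal B$.

This is clear if some $S_\varepsilon$ does. Otherwise, for each $\varepsilon$, the members of $\mathcal B$ that avoid $S_\varepsilon$ lie in one component of $\Delta-S_\varepsilon$. That component meets exactly one of $V_1,V_2$. Direct $\varepsilon$ toward that side. Some cluster $X$ has all its incident edges directed toward it.

Take $X\cap V$ together with the sets $S_\varepsilon$ of these edges. A member of $\mathcal B$ avoiding this set would contain a variable of $V\setminus X$. That variable lies on the far side of an incident edge, contrary to its direction. So this set of at most $4\kappa W^*$ nodes meets all of $\mathcal B$.

By (B), $\Delta$ has a JT with at most $4\kappa W^*+2$ variables per cluster. Each variable contributes at most $\log(4n+1)$ to the width under the path MF, and at most $\log3$ under the gate MF. Since $W^*\ge1$, both bounds follow. $\square$

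## 7 Limit of MFs With Small Clusters

The path MF gives up the constant domain sizes of the gate MF. We show that large clusters are necessary for small loss. Lemma 8 turns disjoint paths in a segment into large width.

**Lemma 8** *Suppose a segment has $m\ge1$ node-disjoint paths, each joining two distinct causes. Then ties among their ends can be chosen so that the MN has width at least $\beta m$.*

Proof: Take a graph from (E), without isolated nodes. Assign to each of its links one of the paths, and assign the two ends of the path to the two ends of the link. For each node of the graph, tie the causes assigned to it into a directed path. The graph is a minor of the resulting MN, and taking minors does not increase treewidth. $\square$

A *chain* of length $L$ is a route $g_1,\dots,g_L$ with one designated cause input at each gate, called a *side cause*. The *chain model* consists of a chain and one further cause at $g_L$. It has $n=L+1$ causes.

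**Theorem 2** *Take any factorization of a chain model with $L\ge2$. Suppose its segment $G$ has a JT whose clusters each have at most $s$ states. Then there is a tied network on this one model whose MN has width at least $\beta L/(10s)$. On the same network, the path MF has width at most $\log(4n+1)+2$.*

Proof: The path MF has a single auxiliary variable here. Deleting it leaves a forest of binary variables, which proves the last claim.

Let $U$ be the set of side causes, and let $m$ be the maximum number of disjoint $U$-paths in $G$. Lemma 3, with $S=\emptyset$, gives $m\ge1$. By Lemma 8, it suffices to show $L\le10sm$.

By (G), a nonempty set $Y$ of at most $2m$ nodes meets all $U$-paths. The causes in $U\setminus Y$ lie in distinct components of $G-Y$, and we count these components. Root the given JT, and let $X_y$ be the highest cluster containing $y\in Y$. At most $|Y|\log s$ components meet one of the clusters $X_y$.

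Let $D$ be any other of these components, and let $y$ be a neighbor of $D$. The subtree of clusters containing $y$ intersects the subtree of clusters meeting $D$, but $X_y$ is outside the latter. Hence $y$ belongs to the highest cluster meeting $D$, and $X_y$ is an ancestor of that cluster. The lowest of these ancestors therefore contains all neighbors of $D$. Assign $D$ to the corresponding $y$. If $D$ has no neighbor, assign it to any $y$.

Suppose $t$ components are assigned to $y$. They are also components of $G-S$, where $S=Y\cap X_y$. Label them alternately $A$ and $B$ in the order of their side causes, and label the other components of $G-S$ arbitrarily. Lemmas 3 and 6 give $(t-3)/2\le s$. Since $s\ge2$,

$$L\le|Y|\,(1+\log s+2s+3)\le5s|Y|\le10sm.\qquad\square$$

The gate MF has $s\le9$. Theorems 1 and 2 thus give the following.

**Corollary 1** *The loss of the gate MF is $\Theta(n/\log n)$. On some NATBNs of $n+1$ variables, all its JTs have size $2^{\Omega(n)}$, while the path MF has a JT of size $O(n^2)$.*

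The same lower bound applies to any scheme that produces singly connected BN segments with bounded domains and a bounded number of parents per node. Moreover, a scheme with polylogarithmic loss must have $s\ge n/(\log n)^{O(1)}$ on chain models.

## 8 Limit of All Schemes

We now allow arbitrary segments. To avoid Lemma 8, a factorization must give each long chain a few highly connected nodes, which we call hubs. Chains in disjoint subtrees cannot all share their hubs, because their ranks multiply. Hubs therefore accumulate along some branch. A factorization that knows which causes are tied can serve that whole branch with one small selector.

Let $L=2^d$, and define a NAT $T_d$ as follows.

1. Take a complete binary tree with levels $0,\dots,d-1$, and replace each node by a chain of length $L$.
2. The last gate of a chain receives the first gates of its two child chains as further inputs. At level $d-1$, it receives one further cause instead.
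3. Assign alternating gate types, starting with a direct final gate.

The tree has $n=4^d-2^{d-1}$ causes. A *branch* is a sequence of $d$ chains leading from level 0 to level $d-1$. Its gates form a route starting at $o$.

**Theorem 3** *Let $d$ be sufficiently large and $1\le k\le d$. Take $k$ models on disjoint variables, each with tree $T_d$ and any single-causal probabilities in $(0,1)$. Fix any factorization of each. Then there is a tied network $\Gamma$ on these models whose MN, under the fixed factorizations, has width at least $kd^2/16$, whereas $W^*(\Gamma)=O(k\log d)$.*

Proof: Put $K=kd^2\le d^3$ and $F=12K^7$. We will tie at most $F$ causes, and in each model they will be side causes of a single branch. Lemma 2 then gives

$$W^*(\Gamma)\le k\log(8F+5)+7=O(k\log d).$$

Suppose some segment has $K^2$ disjoint paths, each joining two side causes of one fixed chain. Lemma 8 then gives width at least $\beta K^2\ge K$ with at most $2K^2$ tied causes, and we are done. So assume otherwise. Steps 1 to 3 concern one segment $G$.

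*Step 1: Hubs.* By (G), each chain $\gamma$ has a set $Y_\gamma$ of at most $2K^2$ nodes such that its side causes outside $Y_\gamma$ lie in distinct components of $G-Y_\gamma$. Call $y\in Y_\gamma$ a *hub* of $\gamma$ if it is adjacent to at least $F$ of these components. Let $Z_\gamma$ be the set of hubs. Each hub $y$ has $F$ paths to distinct side causes of $\gamma$, disjoint apart from $y$. We call them its *spokes*.

Let $U_\gamma$ be the set of side causes outside $Y_\gamma$ whose components have only hubs as neighbors. These components are also components of $G-Z_\gamma$. As $K$ and $F$ are polynomial in $d$, for large $d$ we have

$$|U_\gamma|\ge L-2K^2-2K^2F\ge L/2.$$

*Step 2: Hubs of one level.* Let $Z^i$ be the union of $Z_\gamma$ over the $2^i$ chains of level $i$. We claim that

$$w(Z^i)\ge2^id/8. \tag{7}$$

Suppose not. Since $|Z^i|\le w(Z^i)$, at least half of these chains have at most $d$ side causes in $Z^i$. For such a chain, $U_\gamma\setminus Z^i$ has at least $L/4+1$ members, and they lie in distinct components of $G-Z^i$.

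Label the components of $G-Z^i$ by $A$ or $B$, independently and uniformly at random. Along such a chain, the label changes between consecutive members of $U_\gamma\setminus Z^i$ are independent fair events. With probability at least $1/2$, there are at least $L/8$ changes. In that case, extend the chain upstream to the extra cause of a chain of level $d-1$, and apply Lemma 6. The first gate $g$ of $\gamma$ then satisfies

$$\bar\rho(g)\ge L/16-1\ge\sqrt L=2^{d/2}.$$

By linearity of expectation, some labeling gives this bound for at least $2^i/4$ chains of level $i$. Their first gates form a nonempty antichain. Lemma 4 gives $\bar\rho(o)\ge2^{2^id/8}$. This contradicts Lemma 3 with $S=Z^i$, and proves Eqn. (7).

*Step 3: Hubs of one branch.* Choose a branch uniformly at random, and let $Z$ be the union of the hub sets of its chains. For a node $y$ that is a hub of some chain, let $i(y)$ be the least $i$ with $y\in Z^i$. Then

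$$\Pr(y\in Z)\ge2^{-i(y)}\ge\frac12\sum_{i:\,y\in Z^i}2^{-i}.$$

Multiply by $\log|D_y|$ and sum over $y$. By Eqn. (7),

$$\mathbb E\,w(Z)\ge\frac12\sum_{i=0}^{d-1}2^{-i}w(Z^i)\ge\frac{d^2}{16}.$$

Fix a branch with $w(Z)\ge d^2/16$.

*Step 4: Ties.* Do this in each of the $k$ segments, and let $Z^*$ be the union of the resulting sets. The segments are disjoint, so

$$w(Z^*)\ge K/16,\qquad |Z^*|\le2K^2kd\le2K^3.$$

For each pair of distinct nodes $y,y'\in Z^*$, choose $2K+1$ spokes of $y$ and $2K+1$ spokes of $y'$, and tie their ends in pairs. Choose the spokes one at a time, always with an end not used before. This is possible because each hub has $F$ distinct spoke ends, and the total number of choices is at most

$$\binom{|Z^*|}{2}\cdot2(2K+1)\le12K^7=F.$$

The ties form a matching. Orienting them arbitrarily gives a tied network $\Gamma$ of the promised form.

Suppose its MN has a JT of width below $K/16$. Every separator of this JT has fewer than $K$ variables. If two nodes $y,y'\in Z^*$ share no cluster, then some separator contains neither of them and separates them. It meets fewer than $K$ spokes of $y$ and fewer than $K$ spokes of $y'$. Hence one of their $2K+1$ ties has both spokes intact and connects $y$ to $y'$, a contradiction.

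Thus the nodes of $Z^*$ pairwise share clusters, and so one cluster contains all of $Z^*$. This contradicts $w(Z^*)\ge K/16$. $\square$

Corollary 2 states the consequences for loss and for JT size.

**Corollary 2** *Let $\Phi$ be any scheme.*

1. *The loss of $\Phi$ is $\Omega(\log^2n/\log\log n)$. Hence the loss of the path MF is optimal up to a constant factor.*
2. *For infinitely many $N$, some NATBN of $N$ variables admits a JT of size $N(\log N)^{O(1)}$ under suitable factorizations, while every JT under $\Phi$ has size $N^{\Omega(\log N)}$.*
3. *For infinitely many $N$, some NATBN of $N$ variables admits a JT of size $N^{O(1)}$ under suitable factorizations, while every JT under $\Phi$ has size $N^{\Omega(\log^2N/\log\log N)}$.*

*Conversely, whenever some factorizations give JTs of size $N^{O(1)}$, the path MF has JTs of size $N^{O(\log^2N/\log\log N)}$.*

Proof: Apply Theorem 3 to the factorizations that $\Phi$ assigns. They do not depend on the ties. For part 1, take $d=\lfloor\frac12\log n\rfloor$ and $k=1$.

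The networks of Theorem 3 have $\log N=\Theta(d)$, and Lemma 2 adds only $O(N)$ auxiliary variables. Taking $k=1$ gives part 2, and taking $k=\lceil d/\log d\rceil$ gives part 3.

For the converse, we have $W^*=O(\log N)$ and $n\le N$, and the path MF adds $O(N^2)$ variables. The bound follows from Theorem 1. $\square$

## 9 Conclusion

For binary NAT models with single-causal probabilities in $(0,1)$, the worst-case loss of network-independent factorization can be reduced from $\Theta(n/\log n)$ to $\Theta(\log^2n/\log\log n)$, and no further. The optimum is reached by a tree of nonnegative pairwise potentials. Negative potentials, multiply connected segments and larger domains cannot improve its order.

The results are asymptotic, and concern JT state spaces under optimal triangulation. They do not measure the savings that lazy propagation obtains from particular evidence. Approximate factorizations, multi-valued models, and randomized schemes evaluated on a network fixed in advance are not covered.
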